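\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{cite}
\allowdisplaybreaks

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\MM}{\mathcal{M}}

\begin{document}
\title{Blind points in the localization of many radioactive sources on the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two configurations of at most $N$ radioactive sources on the plane are
compared. A point is called blind if a detector placed there cannot
distinguish them. The blind points are known to form a star of equally spaced
lines together with a finite set. It is shown that for all large $N$ the
largest possible size of this finite set is exactly
$(\lfloor N/2\rfloor+1)(\lfloor N/2\rfloor+2)$. Moreover, as soon as its size
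exceeds $CN^{17/9}$, the difference of the configurations is made of regular
polygons drawn around exactly two centres. As a consequence, the condition
``the detectors do not lie on a cross'', which governs the identifiability of
two sources, is extended to $N$ sources with an asymptotically optimal number
of exceptional detectors.
\end{abstract}

\noindent MSC 2020 Classification: 52C10, 44A12, 62M05.

\noindent {\sl Key words}: \textsl{Poisson process, source localization,
identifiability, unlabeled distances, Coxeter system of lines.}

\section{Introduction}

Consider several radioactive sources on the plane, all switched on at the same
known moment. From the times of arrival of the signals a detector learns its
distances to the sources, but not which distance belongs to which source. Two
different configurations of sources can therefore look the same from some
points of the plane. We call such points \emph{blind}. A system of detectors
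fails to be identifiable exactly when all its detectors are blind for one pair
of configurations.

The case of two identical sources was settled by Chernoyarov, Dachian,
Farinetto and Kutoyants~\cite{CDFK22}: the system is identifiable if and only
if the detectors do not lie on a cross. Their proof meets three kinds of blind
sets, namely a line, a cross, and a set of at most two points. The first two
kinds come from a symmetry which exchanges the configurations, and for $N$
sources they become stars of at most $N$ equally spaced lines. The third kind
is not explained by any such symmetry. Our question concerns this third kind:
\emph{how many isolated blind points can two configurations of $N$ sources
have, and which configurations have many of them?}

Qualitative answers come from integral geometry. Agranovsky and
Quinto~\cite{AQ96} proved that the points at which all circular means of a
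non-zero compactly supported function vanish lie on a star (a Coxeter system
of lines), apart from a finite set. They studied finitely supported
distributions in~\cite{AQ01}. The quantitative results known to us cover the
whole blind set by $N$ perpendicular bisectors, in the manner of R\'enyi's
theorem on projections~\cite{Ren52}. In this way one sees that $2N+1$
detectors in general position suffice, see Shi, Liu, Zhang and
Cui~\cite{SLZC22}. Jin and Zhou~\cite{JZ26} obtained the sharp threshold
$dN+1$ in $\mathbb{R}^d$ for sources of unknown strengths. The covering
argument gives at most $N^2$ isolated blind points (Lemma~\ref{L1} below). We
are not aware of earlier work on their actual number.

In the present work this number is found exactly for all large $N$. It is
\begin{equation}
\label{Phi}
\Phi(N)=\bigl(\lfloor N/2\rfloor+1\bigr)\bigl(\lfloor N/2\rfloor+2\bigr),
\end{equation}
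whether the strengths of the sources are equal or arbitrary
(Theorem~\ref{T2}). The main step is a rigidity statement
(Theorem~\ref{T1}): if there are more than $C_0N^{17/9}$ isolated blind
points, then the difference of the configurations is \emph{exactly} the sum of
two parts, each of which changes sign under the reflections in the lines of
its own star. In Section~3 we deduce conditions of identifiability which put
no restriction on the number of collinear detectors.

The plan of proving a structure theorem first and reading off an exact
extremal number afterwards follows Green and Tao~\cite{GT13}. Approximate
symmetries are found with the help of the bisector energy, introduced by Lund,
Sheffer and de Zeeuw~\cite{LSZ16} and estimated by Lund and
Petridis~\cite{LP20}. They are made exact by a stability argument of the type
familiar in additive combinatorics (cf.~\cite{Fou77}). The remaining
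coincidences lead to equations in roots of unity, as for the diagonals of a
regular polygon~\cite{PR98}, and these are controlled by a theorem of Beukers
and Smyth~\cite{BS02}.

\section{Main results}

\subsection{Model of observations}

We identify the plane with $\mathbb{C}$. A \emph{configuration} of at most $N$
sources is a function $\vartheta\geq0$ on the plane which is non-zero at no
more than $N$ points, $\vartheta(x)$ being the strength of the source at $x$.
The detectors are placed at distinct points $D_1,\ldots,D_K$. The $k$-th of
them observes a Poisson process $X_k$ with intensity
\[
\lambda_{k,n}(\vartheta,t)=n\,h_k(t)\sum_x\vartheta(x)\,
\psi\bigl(t-\nu^{-1}|D_k-x|\bigr)+n\lambda_0,\qquad 0\leq t\leq T,
\]
and these processes are independent. The speed $\nu>0$, the noise level
$\lambda_0>0$ and the bounded functions $h_k>0$ and $\psi$ are known. The
front $\psi$ satisfies $\psi(s)=0$ for $s<0$ and $\psi(s)>0$ for $s>0$, so
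smooth, cusp-type and change-point type fronts are all allowed. Whenever
configurations are compared, $T$ is supposed to exceed all their times of
arrival. For two sources of unit strength this is the model of Section~3
of~\cite{CDFK22}.

Let $\mu=\vartheta-\vartheta'$ be the difference of two configurations, and
call $\sum_{x\in E}\mu(x)$ the mass of a set $E$. The law of $X_k$ is the same
under $\vartheta$ and $\vartheta'$ if and only if every circle centred at
$D_k$ has mass zero. Indeed, in this case the intensities coincide. Otherwise
take the smallest radius $r$ with a mass $c\ne0$. On an interval to the right
of $r/\nu$ the intensities differ by $nc\,h_k(t)\psi(t-r/\nu)\neq0$.

\subsection{Blind points and mirrors}

Let $\mu$ be a finitely supported real function on the plane. The points of
its support are called \emph{atoms}, and $\|\mu\|_0$ is their number. We put
\[
\MM_N=\{\mu\ne0:\ \|\mu\|_0\leq 2N\}.
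\]
We write $\sigma_\ell$ for the reflection in a line $\ell$, and $b(x,y)$ for
the perpendicular bisector of two distinct points. All constants in $O(\cdot)$
are absolute.

\begin{definition}
A point $D$ is \emph{blind} for $\mu$ if the circle $\{x:|x-D|=r\}$ has mass
zero for every $r\geq0$. A line $\ell$ is a \emph{mirror} of $\mu$ if
$\mu\circ\sigma_\ell=-\mu$. We denote by $B(\mu)$ the set of blind points, and
by $P(\mu)$ the set of blind points lying on no mirror.
\end{definition}

A \emph{star of order} $m\geq1$ is a union of $m$ concurrent lines with
consecutive angles $\pi/m$. Thus a cross is a star of order~$2$.

\begin{lemma}
\label{L1}
Let $\mu\in\MM_N$.
\begin{itemize}
\item[\rm(a)] The mirrors of $\mu$, if there are any, form a star of order at
most $\|\mu\|_0/2$. This star is contained in $B(\mu)$ and contains no atom.
\item[\rm(b)] The set $B(\mu)$ is covered by at most $\|\mu\|_0/2$ lines.
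\item[\rm(c)] Every line contains at most $N$ points of $P(\mu)$.
\end{itemize}
In particular, $\#P(\mu)\leq N^2$, and $P(\mu)$ is the set of isolated points
of $B(\mu)$.
\end{lemma}

\begin{proof}
Choose an atom $x$ such that at most $\|\mu\|_0/2$ atoms $y$ have the opposite
sign. A circle through $x$ centred at a blind point must contain such a $y$.
Hence the bisectors $b(x,y)$ cover $B(\mu)$, which is~(b).

A mirror clearly consists of blind points and contains no atom, so it is one
of these bisectors. It passes through the barycentre of the support. Since the
reflection of a mirror in a mirror is again a mirror, the mirrors are equally
spaced. This is~(a).

In~(c) we may suppose that the line $\ell$ is not a mirror. Reflect all the
atoms into one closed half-plane bounded by $\ell$, adding the values of those
which meet. We obtain a function $\mu'\in\MM_N$ with
$B(\mu')\cap\ell=B(\mu)\cap\ell$. The set $B(\mu')$ is covered by at most $N$
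bisectors of pairs of points of this half-plane, and none of them is $\ell$.
\end{proof}

\begin{definition}
A finitely supported function $\mu\neq0$ with at least two mirrors is a
\emph{rosette}. Its \emph{centre} and \emph{order} are those of the star of
its mirrors.
\end{definition}

A rosette of order $m$ is invariant under the rotation by $2\pi/m$ about its
centre. Its support splits into orbits of $2m$ points. Each orbit consists of
two regular $m$-gons inscribed in the same circle, on which $\mu$ takes
opposite values.

By a \emph{curve} we mean a line or a circle. The \emph{axes} of a line are
its perpendiculars, and the axes of a circle are the lines through its centre.
If $D$ is not the centre of a curve $\Gamma$, then exactly one axis $\ell$ of
$\Gamma$ passes through $D$, and for $z\in\Gamma$ we have
\begin{equation}
\label{axis}
\{x\in\Gamma:\ |x-D|=|z-D|\}=\{z,\sigma_\ell z\}.
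\end{equation}
In particular, $D$ is blind for a function supported on $\Gamma$ if and only
if $\ell$ is a mirror of this function.

Three known results will be used.

\begin{description}
\item[ST.] (Szemer\'edi and Trotter~\cite{ST83}) \emph{Given $p$ points on the
plane and $t\geq2$, the number of lines containing at least $t$ of the points
is $O(p^2/t^3+p/t)$.}

\item[LP.] (Lund and Petridis~\cite[Theorem~17]{LP20}) \emph{Let $A$ be a set
of $p$ points on the plane. Call a pair of distinct points of $A$ light if no
curve through both of them contains more than $M$ points of $A$. The number of
$(x,y,x',y')\in A^4$ such that $(x,y)$ is light and $b(x,y)=b(x',y')$ is
$O\bigl(Mp^2+p^{5/2}\sqrt{\ln p}\,\bigr)$.}

\item[BS.] (Beukers and Smyth~\cite{BS02}) \emph{Let $F(\zeta,\eta)$ be a
Laurent polynomial with complex coefficients whose Newton polygon has area
$V>0$. Either $F$ vanishes at no more than $22V$ pairs of roots of unity, or
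it has a factor $\zeta^i\eta^j-\omega$, where $(i,j)\neq(0,0)$ and $\omega$ is
a root of unity.}
\end{description}

The last of them shows that the intersection of two stars has very few
collinear points, apart from the obvious ones.

\begin{lemma}
\label{L2}
Let $\Sigma_1,\Sigma_2$ be stars with distinct centres $O_1,O_2$. If a line
$\ell\neq b(O_1,O_2)$ passes through neither centre, then it contains at most
$23$ points of $\Sigma_1\cap\Sigma_2$.
\end{lemma}

\begin{proof}
Take $O_1=0$ and $O_2=1$. The equation of $\ell$ is $\bar cz+c\bar z=1$, where
$c\neq0$, $c\ne1$ and $c+\bar c\neq1$. The line has at most one real point.
For a non-real $z$ put $\alpha=z/\bar z$ and $\beta=(z-1)/(\bar z-1)$. Then
$\alpha\neq\beta$, $\bar z=(1-\beta)/(\alpha-\beta)$ and $z=\alpha\bar z$. So
$(\alpha,\beta)$ determines $z$, and the condition $z\in\ell$ becomes
\[
c+(\bar c-1)\alpha+(1-c)\beta-\bar c\,\alpha\beta=0.
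\]
The four coefficients are non-zero, and their determinant is
$|c-1|^2-|c|^2=1-c-\bar c\neq0$. Hence this polynomial is irreducible and has
no binomial factor. For $z\in\Sigma_1\cap\Sigma_2$ we have
$\alpha=\alpha_0\zeta$ and $\beta=\beta_0\eta$, where $\alpha_0,\beta_0$
depend only on the stars and $\zeta,\eta$ are roots of unity. It remains to
apply \textbf{BS} with $V=1$.
\end{proof}

\subsection{Configurations with many isolated blind points}

If $\mu$ is the sum of two rosettes with different centres, then every point
where their stars meet is blind, and such points are in general isolated. The
following theorem says that there is no other way of producing a nearly
quadratic number of isolated blind points.

\begin{theorem}
\label{T1}
There exists an absolute constant $C_0\geq 1$ with the following property. If
$\mu\in\MM_N$ and $\#P(\mu)>C_0N^{17/9}$, then $\mu=\mu_1+\mu_2$, where
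$\mu_1$ and $\mu_2$ are rosettes with distinct centres $O_1$, $O_2$ and
\begin{equation}
\label{size}
\|\mu_1\|_0+\|\mu_2\|_0\leq 2N+O(N^{8/9})\leq 3N.
\end{equation}
Moreover, if $\Sigma_1$ and $\Sigma_2$ are the stars of their mirrors, then all
but at most $N^{2/9}$ points of $B(\mu)$ belong to
$(\Sigma_1\cap\Sigma_2)\cup b(O_1,O_2)$.
\end{theorem}

\begin{proof}
Write $P=P(\mu)$ and $L=\#P/N$. By Lemma~\ref{L1},
\[
C_0N^{8/9}<L\leq N.
\]
The constants in $O(\cdot)$ below do not depend on $C_0$. By taking $C_0$
large we therefore ensure both that $N$ is large and that each quantity shown
to be $O(N^{8/9})$ is smaller than $L/4$.

Call a curve \emph{rich} if it contains more than $N^{5/9}$ atoms of $\mu$.
Two curves have at most two common points, so any $j$ rich curves cover at
least $jN^{5/9}-j^2$ atoms. For $j=\lceil3N^{4/9}\rceil$ this exceeds $2N$.
Hence the number $J$ of rich curves is $O(N^{4/9})$.

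Let $P'$ be the set $P$ without the centres of the rich circles, so that
$\#P'\geq NL/2$. For a rich curve $\Gamma$ and $D\in P'$, let $\ell$ be the
axis of $\Gamma$ through $D$ and introduce the \emph{defect}
\[
\delta_\Gamma(D)=\#\{z\in\Gamma:\ \mu(\sigma_\ell z)\neq-\mu(z)\}.
\]
Denote by $\bar\delta_\Gamma$ its mean value over $D\in P'$. We first show
that the defects are small, and then that small defects can be repaired.

\begin{lemma}
\label{L3}
We have $\sum_\Gamma\bar\delta_\Gamma=O(N^{8/9})$, the sum being taken over
the rich curves. The number of atoms lying on no rich curve is also
$O(N^{8/9})$.
\end{lemma}

\begin{proof}
Define light pairs of atoms as in \textbf{LP} with $M=N^{5/9}$. For a line
$\ell$, let $w(\ell)$ be the number of ordered light pairs with bisector
$\ell$, and let $p(\ell)=\#(P\cap\ell)\leq N$. Then
\[
\sum_\ell w(\ell)\leq4N^2,\qquad \sum_\ell w(\ell)^2=O(N^{23/9}).
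\]
Put $r=N^{-10/9}\#P\geq2$. Summing \textbf{ST} over $t=r,2r,4r,\ldots\leq N$
gives
\[
\sum_{\ell:\,p(\ell)>r}p(\ell)^2=O\bigl((\#P)^2/r+N\#P\bigr)
=O\bigl(N^{10/9}\#P\bigr).
\]
Let $W(D)$ be the number of ordered light pairs equidistant from $D$. We treat
separately the lines with $p(\ell)\leq r$, apply the Cauchy--Schwarz
inequality to the others, and use $\#P\geq N^{17/9}$. This yields
\begin{equation}
\label{light}
\sum_{D\in P}W(D)=\sum_\ell w(\ell)p(\ell)
\leq4N^2r+O\Bigl(\bigl(N^{33/9}\#P\bigr)^{1/2}\Bigr)=O\bigl(N^{8/9}\#P\bigr).
\end{equation}

Fix $D\in P'$. At least half of the points counted by $\delta_\Gamma(D)$ are
atoms. Let $z$ be such an atom. By~\eqref{axis}, the circle through $z$
centred at $D$ meets $\Gamma$ in a set of non-zero mass. As $D$ is blind, this
circle contains an atom $y\notin\Gamma$. The pair $(z,y)$ is light unless $z$
lies on a second rich curve, and $\Gamma$ has at most $2J$ points of the
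latter kind. Therefore
\[
\sum_\Gamma\delta_\Gamma(D)\leq2W(D)+4J^2.
\]
Similarly, an atom lying on no rich curve forms a light pair with another atom
at the same distance from $D$, so there are at most $W(D)$ such atoms. Both
statements follow from~\eqref{light} by averaging over $P'$.
\end{proof}

\begin{lemma}
\label{L4}
Let $f$ be a finitely supported function on a curve $\Gamma$, let
$\delta\geq0$, and let $\mathcal{A}$ be a set of $a>28\delta$ axes of $\Gamma$
such that
\[
\#\{z\in\Gamma:\ f(\sigma_\ell z)\neq-f(z)\}\leq\delta,\qquad
\ell\in\mathcal{A}.
\]
Then there exists a finitely supported function $f_0$ on $\Gamma$ such that
$f_0\circ\sigma_\ell=-f_0$ for all $\ell\in\mathcal{A}$ and
$\|f-f_0\|_0\leq2\delta$.
\end{lemma}

\begin{proof}
We may suppose that $\delta>0$. Let $G$ be the group generated by the
reflections $\sigma_\ell$, $\ell\in\mathcal{A}$, let $\varepsilon(g)=\pm1$ be
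the orientation of $g\in G$, and let $H=\ker\varepsilon$. The group $H$
consists of rotations of the circle or of translations of the line, so it acts
freely on $\Gamma$. Call a finitely supported function $f_0$ on $\Gamma$
\emph{odd} if $f_0\circ g=\varepsilon(g)f_0$ for all $g\in G$. The zero
function is odd. Choose an odd $f_0$ for which the support $Z$ of
$\varphi=f-f_0$ has the smallest possible size $s$, and suppose that
$s>2\delta$. Put
\[
d(g)=\#\{z\in\Gamma:\ \varphi(gz)\neq\varepsilon(g)\varphi(z)\}.
\]
Then $d(gg')\leq d(g)+d(g')$, and $d(\sigma_\ell)\leq\delta$ for
$\ell\in\mathcal{A}$.

The set $U=\{\sigma_\ell\sigma_{\ell'}:\ell,\ell'\in\mathcal{A}\}$ is
symmetric, contains the identity, generates $H$ and has at least $a$ elements.
Let $j=\lfloor s/(2\delta)\rfloor\geq s/(4\delta)$. For $h\in U^j$ we have
$d(h)\leq s$. Every point of the symmetric difference of $Z$ and $h^{-1}Z$ is
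counted by $d(h)$, so $\#(Z\cap h^{-1}Z)\geq s/2$. Since $H$ acts freely,
$\sum_{h\in H}\#(Z\cap h^{-1}Z)\leq s^2$. Hence
\begin{equation}
\label{ball}
a\leq\#U^j\leq2s.
\end{equation}

Suppose that some element of $H$ has word length exactly $i\geq1$ with respect
to $U$. Take elements $h_0,h_3,h_6,\ldots$ of lengths $0,3,6,\ldots\leq i-1$.
The sets $h_0U,h_3U,\ldots$ are disjoint and lie in $U^i$, so
$\#U^i\geq ai/3$. For $i=j$ this would give
$\#U^j\geq as/(12\delta)>2s$, contrary to~\eqref{ball}. Consequently $H=U^j$.
Thus $\#H\leq2s$, and the same inequality shows that all lengths are at most
$6s/a$. Using $a\leq2s$ we obtain
\begin{equation}
\label{half}
d(g)\leq2\delta\,\frac{6s}{a}+\delta\leq\frac{14\delta s}{a}<\frac s2,\qquad
g\in G.
\end{equation}

On the other hand, let $z\in Z$. We claim that
$\varphi(gz)\neq\varepsilon(g)\varphi(z)$ for at least half of the elements of
the finite group $G$. If $z$ is fixed by a reflection $\sigma\in G$, this
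inequality holds for at least one element of each pair $\{g,g\sigma\}$.
Otherwise the orbit of $z$ is free. If equality held for more than half of $G$,
then adding to $f_0$ the odd function $gz\mapsto\varepsilon(g)\varphi(z)$,
supported on this orbit, would decrease $s$. The claim is proved. It implies
that the mean of $d$ over $G$ is at least $s/2$, which
contradicts~\eqref{half}.
\end{proof}

We can now construct the decomposition. Let $\Gamma$ be rich. At least $NL/4$
points $D\in P'$ satisfy $\delta_\Gamma(D)\leq2\bar\delta_\Gamma$. By
Lemma~\ref{L1}(c) they lie on at least $L/4>56\bar\delta_\Gamma$ different
axes of $\Gamma$. Lemma~\ref{L4} provides a function $\mu_\Gamma$ supported on
$\Gamma$, having all these axes as mirrors, and such that
\[
\bigl\|\mu|_\Gamma-\mu_\Gamma\bigr\|_0\leq4\bar\delta_\Gamma.
\]
If $\mu_\Gamma\neq0$, its mirrors are concurrent. In this case $\Gamma$ is a
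circle and $\mu_\Gamma$ is a rosette of order at least $L/4$ with the same
centre.

Introduce the set
\[
P_0=\Bigl\{D\in P':\ \sum_\Gamma\delta_\Gamma(D)\leq
2\sum_\Gamma\bar\delta_\Gamma\Bigr\},\qquad\#P_0\geq NL/4.
\]
By Lemma~\ref{L1}(c),
\begin{equation}
\label{cover}
P_0\text{ cannot be covered by fewer than }L/4\text{ lines.}
\end{equation}
Let $D\in P_0$, let $\mu_\Gamma\neq0$, and let $\ell$ be the axis of $\Gamma$
through $D$. The function $\mu_\Gamma+\mu_\Gamma\circ\sigma_\ell$ has at most
$\delta_\Gamma(D)+8\bar\delta_\Gamma<L/4$ atoms. It is also invariant under a
rotation of $\Gamma$ of order at least $L/4$. Hence it vanishes, that is,
$\ell$ is a mirror of $\mu_\Gamma$.

Thus all points of $P_0$ are blind for every $\mu_\Gamma$, and so they are
blind for the remainder $\mu_*=\mu-\sum_\Gamma\mu_\Gamma$. An atom of $\mu_*$
is an atom of $\mu$ lying on no rich curve, or a common point of two rich
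curves, or an atom of some $\mu|_\Gamma-\mu_\Gamma$. By Lemma~\ref{L3},
$\|\mu_*\|_0=O(N^{8/9})$. If $\mu_*$ were non-zero, Lemma~\ref{L1}(b) would
contradict~\eqref{cover}. Therefore
\[
\mu=\sum_\Gamma\mu_\Gamma,\qquad
\sum_\Gamma\|\mu_\Gamma\|_0\leq2N+2J^2+4\sum_\Gamma\bar\delta_\Gamma
=2N+O(N^{8/9})\leq3N.
\]

Grouping the non-zero terms supported on concentric circles, we get
$\mu=\mu_1+\dots+\mu_q$ with distinct centres $O_1,\ldots,O_q$. For every
$D\in P_0$ the line $O_iD$ is a mirror of $\mu_i$. By~\eqref{cover} and
Lemma~\ref{L1}(a), $\mu_i$ is a rosette whose order $m_i$ and star $\Sigma_i$
satisfy
\[
L/4\leq m_i\leq3N/2,\qquad P_0\subset\Sigma_i.
\]
The case $q=1$ is impossible, because the points of $P_0$ lie on no mirror of
$\mu$. Suppose that $q\geq3$. All but at most three lines of $\Sigma_3$
satisfy the conditions of Lemma~\ref{L2}, and each of the others contains at
most $N$ points of $P_0$. Then $\#P_0\leq23\cdot3N/2+3N<NL/4$, a
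contradiction. Hence $q=2$, and~\eqref{size} holds.

It remains to describe the blind points outside $\Sigma_1\cap\Sigma_2$.

\begin{lemma}
\label{L5}
Let $D\in B(\mu)\setminus(\Sigma_1\cap\Sigma_2)$ and $d_i=|D-O_i|$. Then for
$i=1,2$ there is a circle of centre $O_i$ and radius $R_i$ carrying atoms of
$\mu_i$, such that the unordered pairs $\{R_1,d_1\}$ and $\{R_2,d_2\}$
coincide. Moreover, $d_1,d_2>0$.
\end{lemma}

\begin{proof}
Suppose, for instance, that $D\notin\Sigma_1$, and let $\ell$ be the line
$O_1D$. The function $\mu_1+\mu_1\circ\sigma_\ell$ is non-zero and invariant
under the rotation by $2\pi/m_1$. So it is non-zero at all vertices of a
regular $m_1$-gon inscribed in a circle $\Gamma$ centred at $O_1$. For each
vertex $x$, the circle through $x$ centred at $D$ has non-zero mass for
$\mu_\Gamma$, by~\eqref{axis}. Hence it contains an atom $y$ of some
$\mu_{\Gamma'}$ with $\Gamma'\neq\Gamma$.

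The atoms of $\mu_1$ and $\mu_2$ form at most $12N/L$ regular polygons with
$m_1$ or $m_2$ vertices. Therefore one polygon, inscribed in a circle
$\Gamma'\ne\Gamma$, provides $y$ for at least $L^2/(48N)>44$ vertices $x$. Let
$R,R'$ be the radii of $\Gamma,\Gamma'$ and let $d,d'$ be the distances from
$D$ to their centres. We have $d>0$. Also $d'>0$, since at most two vertices
$x$ are at distance $R'$ from $D$. Parametrize the two polygons by roots of
unity $\zeta$ and $\eta$. The equality $|x-D|^2=|y-D|^2$ takes the form
\[
R^2+d^2+\gamma\zeta+\bar\gamma\zeta^{-1}
=R'^2+d'^2+\gamma'\eta+\bar\gamma'\eta^{-1},\qquad
|\gamma|=Rd,\quad|\gamma'|=R'd'.
\]
The Newton polygon of this equation has area $2$, and there are more than $44$
solutions. By \textbf{BS}, the equation holds identically in $\tau$ after a
substitution $\zeta=c\tau^j$, $\eta=c'\tau^{-i}$ with $|c|=|c'|=1$ and
$(i,j)\neq(0,0)$. Comparison of the coefficients gives $|i|=|j|$,
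$Rd=R'd'$ and $R^2+d^2=R'^2+d'^2$. Thus $\{R,d\}=\{R',d'\}$. If $\Gamma'$ were
centred at $O_1$, we would have $d=d'$, hence $R=R'$ and $\Gamma'=\Gamma$. So
its centre is $O_2$.
\end{proof}

In Lemma~\ref{L5} either $d_1=d_2$, which means that $D\in b(O_1,O_2)$, or
$d_1=R_2$ and $d_2=R_1$, which leaves at most two points for each pair of
circles. Every circle in question carries at least $L/2$ atoms, so there are
at most $6N/L$ circles altogether. Hence the number of points of the second
kind is at most $2(3N/L)^2\leq N^{2/9}$. This completes the proof of
Theorem~\ref{T1}.
\end{proof}

\subsection{Maximal number of isolated blind points}

Two rosettes of order $N/2$ give about $N^2/4$ blind points. The exact value
results from two further effects. The rosettes can cancel each other at the
two common points of their circles. If these circles are congruent, an
additional row of blind points can appear on the bisector of the centres.

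\begin{theorem}
\label{T2}
There exists $N_0$ such that for all $N\geq N_0$
\[
\max_{\mu\in\MM_N}\#P(\mu)=\Phi(N),
\]
where $\Phi(N)$ is given by~\eqref{Phi}. The maximum is attained by the
difference of two configurations of at most $N$ sources of unit strength.
\end{theorem}

\begin{proof}
Put $m=\lfloor N/2\rfloor+1$, so that $\Phi(N)=m^2+m$.

\smallskip
\emph{Lower bound.} Here it is enough that $m\geq4$. Consider the regular
polygons
\[
A_s=\Bigl\{\exp\Bigl(\mathrm{i}s+\mathrm{i}\,\frac{(2j+1)\pi}{m}\Bigr):\
j=0,\ldots,m-1\Bigr\}.
\]
Let $\sigma$ be the reflection in the line
$\ell_0=\{\operatorname{Re}z=\cos(\pi/m)\}$, which contains a side of $A_0$.
Put $O_1=0$ and $O_2=\sigma O_1$. Choose $0<s<t$ with $s+t<\pi/m$ and set
\begin{equation}
\label{example}
\mu=\mu_1+\mu_2,\qquad\mu_1=\ind_{A_0}-\ind_{A_s},\qquad
\mu_2=\ind_{\sigma A_t}-\ind_{\sigma A_0}.
\end{equation}
The two vertices of $A_0$ on $\ell_0$ cancel. So $\mu$ is the difference of
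two configurations of $2m-2\leq N$ unit sources.

The mirrors of $\mu_1$ pass through $O_1$ in the directions $s/2+\pi j/m$, and
those of $\mu_2$ pass through $O_2$ in the directions $-t/2+\pi j/m$. None of
them is the real axis, and no line of the first star is parallel to a line of
the second. Hence the stars meet in $m^2$ points, all of which are blind.
Since $s/2\not\equiv t/2$ modulo $\pi/m$, none of these points is on $\ell_0$.

A point of $\ell_0$ is blind for $\mu$ if and only if it is blind for
$\mu_1+\mu_2\circ\sigma=\ind_{A_t}-\ind_{A_s}$. This function has $m$ mirrors,
with directions $(s+t)/2+\pi j/m$, and none of them is vertical. They cut
$\ell_0$ in $m$ further blind points.

Finally, $\mu$ has no mirror. The unit circles centred at $O_1$ and $O_2$
carry $2m-2\geq6$ atoms each, while any other circle carries at most four. A
mirror must therefore preserve this pair of circles, so it can only be
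$\ell_0$ or the real axis. The first is excluded because $s\neq t$. The second
is excluded because $A_0\setminus\ell_0$ is symmetric about it and consists of
positive atoms. Thus $\#P(\mu)\geq m^2+m$.

\smallskip
\emph{Upper bound.} Let $N$ be large and $\#P(\mu)\geq m^2+m>N^2/4$. Then
Theorem~\ref{T1} applies. Let $m_1,m_2$ be the orders of the two rosettes and
put $\ell_0=b(O_1,O_2)$. A common line of $\Sigma_1$ and $\Sigma_2$ would be a
mirror of $\mu$, so at most $m_1m_2$ points of $P(\mu)$ lie in
$\Sigma_1\cap\Sigma_2$. Call the other points of $P(\mu)$ \emph{extra}. By
Theorem~\ref{T1} and Lemma~\ref{L1}(c), there are at most $2N$ of them. If the
support of $\mu_i$ consists of $j_i$ orbits, we obtain, using~\eqref{size},
\[
m_1m_2\geq N^2/4-2N,\qquad j_1m_1+j_2m_2\leq N+O(N^{8/9}).
\]
By the inequality of arithmetic and geometric means, $j_1=j_2=1$ and
$m_i=N/2+o(N)$. Thus $\mu_i$ has $2m_i$ atoms, all on one circle $\Gamma_i$ of
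radius $R_i$. The two circles have at most two common points, so
$2m_1+2m_2-4\leq\|\mu\|_0\leq2N$. Hence
\begin{equation}
\label{sum}
m_1+m_2\leq N+2\leq2m+1.
\end{equation}
If there is no extra point, then $\#P(\mu)\leq m_1m_2\leq m^2+m$, as required.

Suppose that an extra point $D$ exists. We show that $m_1=m_2$. Let
$f_i(\theta)$ be the value of $\mu_i$ at the point of $\Gamma_i$ making the
angle $\theta$ with the ray $O_iD$. The squared distance from this point to
$D$ is $R_i^2+d_i^2-2R_id_i\cos\theta$, which by Lemma~\ref{L5} does not
depend on $i$. As $D$ is blind,
\[
f_1(\theta)+f_1(-\theta)=-f_2(\theta)-f_2(-\theta),\qquad
\theta\in\mathbb{R}/2\pi\mathbb{Z}.
\]
This common function is non-zero, because $D\notin\Sigma_1\cap\Sigma_2$. In
particular, $D$ lies on neither star. The function has the periods $2\pi/m_1$
and $2\pi/m_2$, and its support has at most $4m_1$ points. It follows that
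$\operatorname{lcm}(m_1,m_2)\leq4m_1$, that is, $\gcd(m_1,m_2)\geq m_2/4$. But
this divisor divides $m_1-m_2=o(N)$. So $m_1=m_2$, and $m_1\leq m$
by~\eqref{sum}.

It is now sufficient to prove that there are at most $m_1$ extra points. If
$R_1\neq R_2$, there are at most two by Lemma~\ref{L5}. If $R_1=R_2$, the same
lemma puts all of them on $\ell_0$. Consider the function
$\mu'=\mu_1+\mu_2\circ\sigma_{\ell_0}$, supported on $\Gamma_1$. It is
non-zero, since otherwise $\ell_0$ would be a mirror of $\mu$ and would
contain no point of $P(\mu)$. For every extra point $D$, the line $O_1D$ is a
mirror of $\mu'$ and not of $\mu_1$, and different extra points give different
lines.

The support of $\mu'$ is a union of at most four regular $m_1$-gons, and
$\mu'$ is constant on each of them. If there are at most three, one of the
signs is taken at no more than $m_1$ atoms, and so $\mu'$ has at most $m_1$
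mirrors. If there are four, fix a positive atom $x$ of $\mu_1$. Every mirror
of $\mu'$ is of the form $b(x,y)$, where $y$ is one of the $2m_1$ negative
atoms of $\mu'$. Exactly $m_1$ of these bisectors are mirrors of $\mu_1$. In
both cases there are at most $m_1$ extra points, and
$\#P(\mu)\leq m_1^2+m_1\leq m^2+m$.
\end{proof}

Note that for even $N\geq N_0$ the proof also describes the cases of equality.
Then $m_1+m_2\leq2m$, which forces $m_1=m_2=m$ and $R_1=R_2$, and the rosettes
must cancel at both common points of their circles. So every extremal $\mu$ is
built, as in~\eqref{example}, from four congruent regular polygons with
weights of the same absolute value.

\section{On identifiability}

We say that a system of detectors is \emph{$N$-identifiable} if any two
different configurations of at most $N$ sources give different laws of the
observations. By Section~2.1 this means that the detectors are not all
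contained in a set $B(\vartheta-\vartheta')$ with $\vartheta\neq\vartheta'$.

A system lying on a star of order at most $N$ is not $N$-identifiable. Indeed,
the orbit of a point outside the star under the reflections in its lines, taken
with alternating signs, is the difference of two configurations for which the
whole star is blind (see also~\cite{JZ26}). For two identical sources this is
the only obstruction~\cite{CDFK22}. The next theorem tells how far from a star
a non-identifiable system can be when the sources are numerous.

\begin{theorem}
\label{T3}
Each of the following conditions is sufficient for a system to be
$N$-identifiable.
\begin{itemize}
\item[\rm(a)] $N\geq N_0$, and every star of order at most $N$ misses more
than $\Phi(N)$ detectors.
\item[\rm(b)] Every union of a line and a star of order at most $N$ misses
more than $C_0N^{17/9}$ detectors.
\end{itemize}
In~{\rm(a)} the number $\Phi(N)=N^2/4+O(N)$ cannot be replaced by
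$N^2/4-25N$, even for sources of unit strength.
\end{theorem}

Thus the quadratic number of exceptions in~(a) is really needed, but it
becomes subquadratic once a single line is added to the star.

\begin{proof}
Suppose that all detectors belong to $B(\mu)$ for some $\mu\in\MM_N$. Let
$\Sigma$ be the star of the mirrors of $\mu$, or an arbitrary line if there
are none. Its order is at most $N$ and it misses at most $\#P(\mu)$ detectors.
By Theorem~\ref{T2}, condition~(a) fails. Condition~(b) fails as well if
$\#P(\mu)\leq C_0N^{17/9}$. In the opposite case we use Theorem~\ref{T1}.
By~\eqref{size} one of the stars $\Sigma_1,\Sigma_2$ has order at most $N$,
and together with the line $b(O_1,O_2)$ it misses at most $N^{2/9}$ detectors.
So (b) fails again.

For the last statement take the function~\eqref{example} with
$0<t=s<\pi/(2m)$. The stars $\Sigma_1$ and $\Sigma_2$ still meet in $m^2$
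points, and now $\ell_0$ is a mirror of $\mu$. Put detectors at these $m^2$
points and at $N^2+N$ other points of $\ell_0$. All of them are blind. A star
of order at most $N$ which does not contain $\ell_0$ misses at least $N^2$
detectors. If the star contains $\ell_0$, then at most two of its lines pass
through $O_1$ or $O_2$. Each of these two lines, as well as $\ell_0$, contains
at most $m$ points of $\Sigma_1\cap\Sigma_2$, since $\Sigma_1$ and $\Sigma_2$
have no common line. Lemma~\ref{L2} applies to the remaining lines. So the
star misses at least $m^2-3m-23N>N^2/4-25N$ detectors.
\end{proof}

Under either condition, consistent estimation is possible as $n\to\infty$. Let
$\Theta$ be a set of configurations of at most $N$ sources, compact for the
weak convergence of measures, whose signals all arrive before $T$. Put
$\Lambda_k(\vartheta,t)=n^{-1}\int_0^t\lambda_{k,n}(\vartheta,s)\,\mathrm{d}s$.
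The map $\vartheta\mapsto(\Lambda_1,\ldots,\Lambda_K)\in L^2[0,T]^K$ is
continuous and injective on $\Theta$, so its inverse is uniformly continuous.
The mean square distance in $L^2[0,T]$ between $X_k/n$ and
$\Lambda_k(\vartheta,\cdot)$ is at most $T\Lambda_k(\vartheta,T)/n$. Hence the
minimum distance estimator is consistent, uniformly on $\Theta$.

\section{Discussions}

The Poisson model enters only through the description of blind points in
Section~2.1. Theorems~\ref{T1}--\ref{T3} therefore apply whenever a sensor
determines exactly the weighted distances to the sources. By Theorem~4.1
of~\cite{JZ26}, this includes temperature measurements of radial heat sources
on the plane. In the language of~\cite{AQ96,AQ01}, Theorem~\ref{T2} gives the
sharp size of the finite set which accompanies the Coxeter system of lines,
for signed measures with at most $2N$ atoms.

The cross of~\cite{CDFK22} keeps a special place for large $N$. By
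Theorem~\ref{T1}, if $\mu$ has more than $C_0N^{17/9}$ isolated blind points,
then its only possible mirrors are the perpendicular lines $O_1O_2$ and
$b(O_1,O_2)$. A blind star of order three or more is thus always accompanied
by a subquadratic number of isolated points.

Some restriction on $N$ in Theorem~\ref{T2} is necessary, because
$\Phi(2)=6$ exceeds the bound of Lemma~\ref{L1}. The example~\eqref{example}
works for all $N\geq6$, but the value of $N_0$ given by our proof of the upper
bound is very large, and we do not determine the maximum for small $N$.

We do not claim that the exponent $17/9$ is optimal. It comes from balancing
the bisector energy against the number of intersections of rich curves. It
would be interesting to know whether $N^{1+\varepsilon}$ isolated blind points
already force a sum of two rosettes, and what replaces this sum for sources in
three-dimensional space.

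\end{document}
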